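\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{discussion}{Discussion}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sM}{\mathsf{M}}

\begin{document}
\title{On the Cost of Omitting the Superposition Variable from Marton's Inner Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without its superposition variable, Marton's inner bound can miss the capacity region of a degraded broadcast channel, although its $n$-letter extensions converge to that region. We classify the speed of convergence for every weighted sum of the private rates and every finite degraded channel whose stronger receiver has positive transition probabilities. The gap is either zero for all $n$ or positive for all $n$. When positive, it decays exponentially if some optimal superposition variable gives more information to the stronger receiver than to the weaker one. Otherwise it equals $n^{-\kappa/2+o(1)}$, where $\kappa\geq 1$ is a rational number defined by a single-letter problem. We also find the worst-case factor by which the superposition variable increases the maximum of $R_1+\alpha R_2$, $\alpha\geq 1$. It is $2-1/(1+\alpha)$ over all finite channels and $2-1/\alpha$ over degraded ones, and no fixed number of letters reduces it.
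\end{abstract}

\section{Introduction}
A two-receiver discrete memoryless broadcast channel is given by finite alphabets $\mathcal{X}$, $\mathcal{Y}$, $\mathcal{Z}$ and a transition law $q(y,z|x)$. We consider private messages only, sent at rate $R_1$ to receiver $Y$ and at rate $R_2$ to receiver $Z$; see \cite{ElGamalKim} for the operational definitions.

{\em Marton's inner bound \cite{Marton}}: A non-negative pair $(R_1,R_2)$ is achievable if, for some $p(u,v,w,x)q(y,z|x)$,
\begin{align}
R_1&\leq I(UW;Y),\label{eq:m1}\\
R_2&\leq I(VW;Z),\label{eq:m2}\\
R_1+R_2&\leq \min\{I(W;Y),I(W;Z)\}+I(U;Y|W)\nonumber\\
&\qquad+I(V;Z|W)-I(U;V|W).\label{eq:m3}
\end{align}

The superposition variable $W$ stands for a codeword that both receivers decode. Setting $W$ to a constant and taking the convex hull gives a smaller region, which we call the \emph{binning bound}. Dirty paper coding shows that the binning bound is tight for Gaussian channels \cite{Costa}\cite{WSS}. It is not always tight. A non-degraded example is in \cite{JogNair}, and Gohari, El Gamal and Anantharam \cite{GEA} found a degraded one numerically. The journal version of their paper \cite{GEAjournal} characterizes the binary input degraded channels for which the bound is tight.

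The defect disappears in the limit of many letters. If the binning bound is applied to $n$ uses of the channel, with $U$ and $V$ the messages of a good code, then Fano's inequality shows that it approaches the capacity region. Block length is thus a substitute for $W$. In this paper we ask how good a substitute it is. To our knowledge this question has not been studied. Our answers are as follows.

\emph{Tightness of the multi-letter bounds:} Suppose that $Z$ is a degraded version of $Y$ and that all $q(y|x)$ are positive. We show that the $n$-letter binning bound is tight along a given direction only if the one-letter bound is. For almost every such channel, this happens only when time division is optimal along that direction.

\emph{Speed of convergence:} For the same class of channels, we show that a nonzero gap closes at a speed governed by $I(W;Y)-I(W;Z)$. If this difference is positive for some optimal $W$, the gap is $e^{-\Theta(n)}$. If not, forcing the difference to be at least $\delta$ costs a weighted rate of order $\delta^\kappa$, and the gap is $n^{-\kappa/2}$ up to a logarithmic factor. No such factor is needed when $\kappa=1$. We give channels with $\kappa=1$ and with $\kappa=2$.

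\emph{The worst-case loss:} In the example of \cite{GEA} the reported loss is about one percent. We find the exact worst case along every direction, both for general and for degraded channels. In particular, $W$ can raise the sum-rate by any factor below $3/2$, and never by more than $3/2$.

Multi-letter extensions of the full bound (\ref{eq:m1})--(\ref{eq:m3}) were recently used by Huang, Liu and Liu \cite{HLL} to show that it can be strictly smaller than the capacity region. That cannot happen on a degraded channel, and we do not use their result. In the single-user dirty paper problem, Cohen and Zamir \cite{CohenZamir} showed that the loss can be unbounded for non-Gaussian noise. There the interference is imposed on the encoder, whereas here the sender designs it. The scale $n^{-1/2}$ is familiar from channel dispersion \cite{PPV}, but our lower bounds concern a mutual information expression and involve no error probability.

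Section \ref{sec:main} states the results and Section \ref{sec:proofs} proves them. The appendices contain the proofs of two lemmas and the examples.

\section{Main Results}\label{sec:main}
Logarithms are natural, and all random variables take finitely many values. We write $X^i=(X_1,\dots,X_i)$ and $X_i^n=(X_i,\dots,X_n)$. The capacities of $q(y|x)$ and $q(z|x)$ are $C_Y$ and $C_Z$.

Fix a weight $\alpha\geq1$. Let $\sM$ be the maximum of $R_1+\alpha R_2$ over Marton's inner bound, and let
\begin{equation}
\sB_n=\frac1n\max_{p(u,v,x^n)}\big[I(U;Y^n)+\alpha I(V;Z^n)-I(U;V)\big].\label{eq:Bn}
\end{equation}
By the perturbation method of \cite{Evaluation}, applied to the $n$-fold channel, the maximum is attained with $|\mathcal U|,|\mathcal V|\leq|\mathcal X|^n$ and with $X^n$ a function of $(U,V)$. By a \emph{maximizer} of (\ref{eq:Bn}) we always mean one of this form.

The number $\sB_1$ is the maximum of $R_1+\alpha R_2$ over the binning bound. Indeed, (\ref{eq:m2}) and (\ref{eq:m3}) show that it is an upper bound. A maximizer has $I(U;Y)\geq I(U;V)$, since otherwise a constant $U$ would do better, so the pair $(I(U;Y)-I(U;V),I(V;Z))$ attains it. Likewise $\sB_n$ is the maximum over the normalized $n$-letter bound. Serving one receiver only, and using product distributions, we get
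\begin{equation}
\max\{C_Y,\alpha C_Z\}\leq\sB_1\leq\sB_n.\label{eq:order}
\end{equation}
The left side is the value achieved by time division.

\subsection{Tightness of the multi-letter bounds}
\begin{definition}
A channel is \emph{degraded} if $q(z|x)=\sum_yq(y|x)q(z|y)$ for some stochastic matrix $q(z|y)$. It is \emph{positive degraded} if in addition $\mu=\min_{x,y}q(y|x)>0$. In that case, after deleting symbols $z$ that never occur, $\nu=\min_{x,z}q(z|x)$ is also positive.
\end{definition}

For a degraded channel, the maximum of $R_1+\alpha R_2$ over the capacity region is \cite[Ch.~5]{ElGamalKim}
\[
\sC=\max_{p(w,x)}F(W,X),
\]
where $F(W,X)=I(X;Y|W)+\alpha I(W;Z)$. We study the gap
\[
g_n=\sC-\sB_n .
\]
Only $\alpha>1$ is of interest: if the weight of $R_2$ is at most that of $R_1$, serving $Y$ alone is optimal.

\begin{theorem}\label{thm:tight}
For a positive degraded channel, $\alpha>1$ and $n\geq1$,
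\[
\frac{\nu\mu^{2(n-1)}}{4n}\,g_1\leq g_n\leq g_1 .
\]
In particular, if $g_n=0$ for one $n$, then $g_n=0$ for all $n$.
\end{theorem}

For most channels there is a simple test for $g_1=0$.
\begin{definition}
A positive matrix $q(y|x)$ \emph{separates pairs} if the functions $q(\cdot|x_1)q(\cdot|x_2)$ and $q(\cdot|x_3)q(\cdot|x_4)$ on $\mathcal Y$ are proportional only when $\{x_1,x_2\}=\{x_3,x_4\}$ as multisets.
\end{definition}

It is enough that, for some $y,y'$, the ratios $t_x=q(y|x)/q(y'|x)$ give distinct products $t_xt_{x'}$ for distinct multisets $\{x,x'\}$. So the condition holds for almost every matrix with $|\mathcal Y|\geq2$, and for every positive binary input matrix with distinct rows.

\begin{claim}\label{cl:pairs}
Take a positive degraded channel whose matrix $q(y|x)$ separates pairs, and $\alpha>1$. Then $g_1=0$ if and only if $\sC=\max\{C_Y,\alpha C_Z\}$.
\end{claim}

For binary inputs, this one-letter question was already treated in \cite{GEAjournal}.

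\subsection{Speed of convergence}
\begin{definition}
For a degraded channel, the \emph{deficit} and the \emph{margin} of a distribution $p(w,x)$ are
\begin{align*}
d(W,X)&=\sC-F(W,X),\\
m(W,X)&=I(W;Y)-I(W;Z).
\end{align*}
Both are non-negative. Let $\varphi(\delta)$ be the least deficit among distributions with margin at least $\delta$.
\end{definition}

\begin{lemma}\label{lem:kappa}
Take a positive degraded channel and $\alpha>1$ with $g_1>0$. Exactly one of the following holds.
\begin{itemize}
\item[(E)] Some maximizer of $F$ has positive margin.
\item[(P)] There are $a>0$ and a rational $\kappa\geq1$ such that $\varphi(\delta)/\delta^\kappa\to a$ as $\delta\downarrow0$.
\end{itemize}
In case (P) there is $\theta>0$ such that, for all $p(w,x)$,
\begin{equation}
d(W,X)\geq\theta\, m(W,X)^\kappa.\label{eq:loj}
\end{equation}
\end{lemma}

The following is our principal result.
\begin{theorem}\label{thm:rate}
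Take a positive degraded channel and $\alpha>1$ with $g_1>0$. There are $c_1,c_2>0$, depending on the channel and on $\alpha$, such that the following hold for all large $n$.
\begin{itemize}
\item In case (E),
\[e^{-c_1n}\leq g_n\leq e^{-c_2n}.\]
\item In case (P) with $\kappa=1$,
\[c_1n^{-1/2}\leq g_n\leq c_2n^{-1/2}.\]
\item In case (P) with $\kappa>1$,
\[c_1n^{-\kappa/2}\leq g_n\leq c_2\Big(\frac{\log n}{n}\Big)^{\kappa/2}.\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:generic}
Suppose that a positive degraded channel has a matrix $q(y|x)$ that separates pairs, and that some $z$ has $q(z|y)>0$ for all $y$. (This holds for almost every choice of the two matrices when $|\mathcal Y|\geq2$.) For each $\alpha>1$, either time division achieves $\sC$, or $g_n$ is positive for every $n$ and $g_n=e^{-\Theta(n)}$.
\end{corollary}

The example of \cite{GEA} satisfies these hypotheses. Polynomial decay also occurs.

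\begin{claim}\label{cl:examples}
For every $\alpha>1$ there are positive degraded channels with $g_1>0$ in case (P), one with four inputs and $\kappa=1$, and one with eight inputs and $\kappa=2$.
\end{claim}

\begin{discussion}
The $n$-letter bound imitates superposition by letting $V$ index a codebook of sequences $w^n$. The rate of this codebook should exceed $I(W;Z)$, so that $I(V;Z^n)$ is nearly $nI(W;Z)$. It should be below $I(W;Y)$, so that $Y^n$ nearly determines $V$. The margin is the room between these requirements, and it has to absorb fluctuations of order $n^{-1/2}$. Theorem \ref{thm:rate} says that when $g_1>0$ no other choice of $(U,V)$ converges on a faster scale. We determine neither the exponent in case (E) nor the logarithmic factor for $\kappa>1$.
\end{discussion}

\subsection{The worst-case loss}
In this subsection no positivity is assumed.
\begin{theorem}\label{thm:price}
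Fix $\alpha\geq1$ and $n\geq1$. Every broadcast channel satisfies
\[
\sM\leq\Big(2-\frac1{1+\alpha}\Big)\sB_n,
\]
and every degraded channel satisfies
\[
\sC=\sM\leq\Big(2-\frac1\alpha\Big)\sB_n .
\]
Neither constant can be lowered, even for channels with positive transition matrices.
\end{theorem}
\begin{remark}
Time division always achieves half of the weighted sum capacity. As $\alpha\to\infty$, the theorem shows that the binning bound guarantees no more than this, even on degraded channels. There is no conflict with Theorem \ref{thm:rate}, since here the channel is chosen after $n$.
\end{remark}

\section{Proofs}\label{sec:proofs}
All the quantities above depend only on the marginals $q(y|x)$ and $q(z|x)$. For a degraded channel we therefore take $q(y,z|x)=q(y|x)q(z|y)$, so that $m(W,X)=I(W;Y|Z)$. For a positive degraded channel we put $L=\log(1/\mu)$.

We first record the usual converse for degraded channels with all its slack terms kept. Given $p(v,x^n)$, let
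\begin{align*}
W_i&=(V,Y^{i-1}),\qquad d_i=d(W_i,X_i),\\
e_i&=I(Z^{i-1};Z_i)+I(Y^{i-1};Z_i|VZ^{i-1}),\\
\tau&=\sum_iI(Y^{i-1};Y_i)=\sum_iH(Y_i)-H(Y^n).
\end{align*}
Since $Z^{i-1}\to Y^{i-1}\to VZ_i$ is a Markov chain, we have $I(V;Z_i|Z^{i-1})=I(W_i;Z_i)-e_i$. The chain rule then gives
\begin{align}
&I(X^n;Y^n|V)+\alpha I(V;Z^n)\nonumber\\
&\qquad\qquad=\sum_i\big[F(W_i,X_i)-\alpha e_i\big],\label{eq:F}\\
&I(V;Y^n)-I(V;Z^n)\nonumber\\
&\qquad\qquad=\sum_i\big[m(W_i,X_i)+e_i\big]-\tau.\label{eq:margin}
\end{align}
These identities also hold if the letters pass through different degraded channels. If $X^n$ is a function of $(U,V)$, then
\[
I(U;Y^n)-I(U;V)=I(X^n;Y^n|V)-I(U;V|Y^n).
\]
Together with (\ref{eq:F}), this shows that every such $(U,V,X^n)$ satisfies
\begin{equation}
ng_n\leq I(U;V|Y^n)+\sum_i(d_i+\alpha e_i),\label{eq:gap}
\end{equation}
with equality for a maximizer of (\ref{eq:Bn}). All the terms on the right are non-negative, and the coordinates may be taken in any order.

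\begin{IEEEproof}[Proof of Theorem \ref{thm:tight}]
The upper bound follows from (\ref{eq:order}). For the lower bound we build a one-letter scheme from the last letter of an $n$-letter maximizer. Conditioning on $Y^{n-1}$ is not enough, because $Y^{n-1}$ may almost reveal $V$. We will therefore also resample $V$.

Let $r$ be the law of $Z$ under some maximizer of $F$; then $r(z)\geq\nu$. For an input law $p$ with output law $p_Z$, put
\[
\sigma(p)=\sC-I_p(X;Y)-\alpha D(p_Z\|r).
\]
Every $p(w,x)$ satisfies
\begin{equation}
d(W,X)=\E\,\sigma(p_{X|W})+\alpha D(p_Z\|r).\label{eq:dual}
\end{equation}
Moreover $\sigma\geq0$. To see this, add to the chosen maximizer a new value of $W$ with probability $t$ and conditional input law $p$. By (\ref{eq:dual}) the resulting deficit is $t\sigma(p)+O(t^2)$, and it is non-negative.

Take a maximizer of (\ref{eq:Bn}). Write $A=Y^{n-1}$, $T=Z^{n-1}$ and $(X,Y,Z)=(X_n,Y_n,Z_n)$. The joint law factors as
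\[
p(t,a)\,p(v|a)\,p(u,x|v,a)\,q(y,z|x).
\]
Keeping only $i=n$ in the sum in (\ref{eq:gap}), and using (\ref{eq:dual}), we obtain
\begin{align}
ng_n\geq{}&I(U;V|AY)+\E\,\sigma(p_{X|VA})\nonumber\\
&+\alpha\,\E D(p_{Z|T}\|r)+\alpha I(A;Z|VT).\label{eq:last}
\end{align}
Define a new law $p'$ by replacing the factor $p(v|a)$ with $p(v|t)$. Primes will denote quantities computed under $p'$. Both $p(a|v)$ and $p(a)$ lie in $[\mu^{n-1},1]$. Hence $p(v|a)/p(v)$ lies in $[\mu^{n-1},\mu^{-(n-1)}]$, and so does $p(v|t)/p(v)$, which is an average of such ratios. It follows that
\[
p'\leq\Lambda p,\qquad\Lambda=\mu^{-2(n-1)}.
\]

Under $p'$, each value of $(T,A)$ gives a one-letter scheme in which $X$ is a function of $(U,V)$. Apply (\ref{eq:gap}) with one letter to each of these, use (\ref{eq:dual}), and average:
\begin{align}
g_1\leq{}&I'(U;V|TAY)+\E'\sigma(p_{X|VA})\nonumber\\
&+\alpha\,\E'D(p'_{Z|TA}\|r).\label{eq:new}
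\end{align}
The second term is at most $\Lambda\E\,\sigma(p_{X|VA})$. For the first, $p'_{U|VTAY}=p_{U|VAY}$, and replacing $p'_{U|TAY}$ by another reference law can only increase the average divergence. Thus
\begin{align*}
I'(U;V|TAY)&\leq\E'D(p_{U|VAY}\|p_{U|AY})\\
&\leq\Lambda I(U;V|AY).
\end{align*}
For the third term, note that
\begin{align*}
p'(z|t,a)&=\textstyle\sum_vp(v|t)p(z|v,a),\\
p(z|t)&=\textstyle\sum_vp(v|t)p(z|v,t).
\end{align*}
Use $D(P\|r)\leq\|P-r\|_1^2/\nu$, and then convexity and Pinsker's inequality:
\begin{align*}
&\E'D(p'_{Z|TA}\|r)\\
&\quad\leq\frac2\nu\E'\big[\|p'_{Z|TA}-p_{Z|T}\|_1^2+\|p_{Z|T}-r\|_1^2\big]\\
&\quad\leq\frac4\nu\E'\big[D(p_{Z|VA}\|p_{Z|VT})+D(p_{Z|T}\|r)\big]\\
&\quad\leq\frac{4\Lambda}\nu\big[I(A;Z|VT)+\E D(p_{Z|T}\|r)\big].
\end{align*}
Comparing (\ref{eq:new}) with (\ref{eq:last}) gives $g_1\leq(4\Lambda/\nu)\,ng_n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{cl:pairs}]
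One direction follows from (\ref{eq:order}). For the other, suppose that $g_1=0$. Take a maximizer $X=\xi(U,V)$ with all $p(u)$ and $p(v)$ positive. By (\ref{eq:gap}), $I(U;V|Y)=0$, so
\[
p(u,v)\,q(y|\xi(u,v))=p(y)p(u|y)p(v|y).
\]
The right side is positive, hence so is every $p(u,v)$. For all $u,u',v,v',y$ it follows that
\begin{align}
&p(u,v)p(u',v')\,q(y|\xi(u,v))\,q(y|\xi(u',v'))\nonumber\\
&=p(u,v')p(u',v)\,q(y|\xi(u,v'))\,q(y|\xi(u',v)).\label{eq:rect}
\end{align}
As the matrix separates pairs,
\[
\{\xi(u,v),\xi(u',v')\}=\{\xi(u,v'),\xi(u',v)\}.
\]
The factors $q$ in (\ref{eq:rect}) therefore cancel, and $U$ and $V$ are independent.

If $\xi$ depends on $u$ alone, then $I(V;Z)=0$ and $\sB_1\leq C_Y$. Otherwise $\xi(u,\cdot)$ is non-constant for some $u$. For each $v$ choose $v'$ with $\xi(u,v')\neq\xi(u,v)$. The equality of multisets gives $\xi(u',v)=\xi(u,v)$ for all $u'$. So $\xi$ depends on $v$ alone, $I(U;Y)=0$, and $\sB_1\leq\alpha C_Z$.
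\end{IEEEproof}

Lemma \ref{lem:kappa} is proved in Appendix \ref{app:kappa}. For Theorem \ref{thm:rate} we need one more lemma, proved in Appendix \ref{app:threshold}. It says that if $\ell$ channel outputs are within $o(\sqrt\ell)$ nats of being independent, then a typical one cannot be predicted from all the others. We write $Y_{\sim j}$ for $Y^\ell$ with $Y_j$ removed.

\begin{lemma}\label{lem:threshold}
Let $\Gamma\to X^\ell\to Y^\ell$, where $Y^\ell$ is the output of a memoryless channel with $q(y|x)\geq\mu>0$. Put $\Delta=\sum_jH(Y_j)-H(Y^\ell|\Gamma)$. For every $\eta\in(0,1)$,
\[
\frac1\ell\sum_{j=1}^\ell I(\Gamma Y_{\sim j};Y_j)\leq\frac{\Delta}{\eta\sqrt\ell}+\frac{\eta L}{\sqrt\mu}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:rate}]
We start with the \textbf{upper bounds}, which use standard random coding and resolvability estimates (compare \cite{Hayashi}). Take $p(w,x)$ with margin at least $\delta\geq0$. We show that, for every $\lambda\in(0,1]$,
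\begin{equation}
g_n\leq d(W,X)+\frac{2(1+\alpha)}{\lambda n}\,e^{n(\lambda^2L^2-\lambda\delta)/2}.\label{eq:upper}
\end{equation}
Write $X=\xi(W,U_0)$ with $U_0$ independent of $W$. Draw
\[
N=\big\lceil e^{n(I(W;Y)+I(W;Z))/2}\big\rceil
\]
sequences $w^n(v)$ with independent letters of law $p(w)$. Let $V$ be uniform on $\{1,\dots,N\}$. Independently, let $U=(U_1,\dots,U_n)$ consist of i.i.d.\ copies of $U_0$, and set $X_i=\xi(w_i(V),U_i)$. For each codebook, $I(U;V)=0$ and
\[
I(U;Y^n)\geq I(U;Y^n|V)-H(V|Y^n).
\]
The average of $I(U;Y^n|V)$ over codebooks is $nI(X;Y|W)$.

Let $\imath_Y$ be a sum of $n$ independent copies of $\log\frac{p(Y|W)}{p(Y)}$, and define $\imath_Z$ likewise. The posterior probability of $v$ is proportional to $p(y^n|w^n(v))$. Applying Jensen's inequality to the codewords that were not sent, we see that the average of $H(V|Y^n)$ is at most $\E\log(1+Ne^{-\imath_Y})$. The same estimate for $H(V|Z^n)$ shows that the average of $I(V;Z^n)$ is at least
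\[
nI(W;Z)-\E\log(1+e^{\imath_Z}/N).
\]
The summands of $\imath_Y$ lie in $[-L,L]$, and by degradedness so do those of $\imath_Z$. By $\log(1+t)\leq t^\lambda/\lambda$ and Hoeffding's lemma, each of the two expectations is at most $(2/\lambda)e^{n(\lambda^2L^2-\lambda\delta)/2}$. Some codebook is as good as the average, which proves (\ref{eq:upper}).

In case (E), use a maximizer of $F$ with positive margin, a small fixed $\delta>0$, and $\lambda=\delta/(2L^2)$. For $\kappa=1$, use any maximizer, $\delta=0$ and $\lambda=n^{-1/2}$. For $\kappa>1$, put $\delta=2L\sqrt{\kappa(\log n)/n}$ and $\lambda=\delta/(2L^2)$, and use a distribution attaining $\varphi(\delta)$. The exponential in (\ref{eq:upper}) is then $n^{-\kappa/2}$. This gives the three upper bounds.

We turn to the \textbf{lower bounds}. Case (E) follows from Theorem \ref{thm:tight}. In case (P), suppose for a contradiction that $g_n=o(n^{-\kappa/2})$ along a subsequence. All limits below are along this subsequence. We will show that $\sB_1\geq\sC$. For each $n$ take a maximizer of (\ref{eq:Bn}), and put $\epsilon=ng_n$. Since $\kappa\geq1$, we have $\epsilon=o(\sqrt n)$. Choose positive integers $k=k_n$ with
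\[
\epsilon=o(k),\qquad k=o(\sqrt n).
\]

\emph{Step 1: The outputs are nearly independent.} The left side of (\ref{eq:margin}) is non-negative. By (\ref{eq:loj}), equality in (\ref{eq:gap}), and concavity,
\begin{align}
\tau&\leq\sum_i(d_i/\theta)^{1/\kappa}+\sum_ie_i\nonumber\\
&\leq n(g_n/\theta)^{1/\kappa}+\epsilon=o(\sqrt n).\label{eq:tau}
\end{align}

\emph{Step 2: Conditioning on an initial segment.} Order the coordinates uniformly at random; subscripts now refer to positions in this order. Information quantities are computed for each fixed order, and $\tau$ does not depend on the order. Since $\sum_id_i\leq\epsilon$ for every order, there is an integer $0\leq\rho<n/2$ such that the mean of $d_{\rho+1}$ over orders is at most $2g_n$. Put $G=(V,Y^\rho)$. By symmetry, the mean of $d(G,X_i)$ is at most $2g_n$ for every $i>\rho$.

Let $\langle\cdot\rangle$ denote the mean over orders and over the last $k$ positions $i$. For large $n$ these positions satisfy $i-\rho\geq n/4$. We have
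\[
\langle d_i\rangle\leq\epsilon/k\to0,\qquad\langle d(G,X_i)\rangle\to0.
\]
Now $F(W,X)=I(X;Y)-m(W,X)+(\alpha-1)I(W;Z)$. Apply this to $(W_i,X_i)$ and to $(G,X_i)$, and subtract:
\begin{align*}
&(\alpha-1)\big[I(W_i;Z_i)-I(G;Z_i)\big]\\
&\quad=d(G,X_i)-d_i+m(W_i,X_i)-m(G,X_i)\\
&\quad\leq d(G,X_i)+(d_i/\theta)^{1/\kappa}.
\end{align*}
The mean of the right side tends to zero. Since $\alpha>1$ and $F(W_i,X_i)=\sC-d_i$, we conclude that
\begin{equation}
\big\langle I(X_i;Y_i|W_i)+\alpha I(G;Z_i)\big\rangle\geq\sC-o(1).\label{eq:pinned}
\end{equation}

\emph{Step 3: Extracting one-letter schemes.} Fix $\eta\in(0,1)$. Partition the simplex of laws on $\mathcal Z$ into $K=K(\eta)$ convex cells, on each of which the entropy varies by at most $\eta$. For $i>n-k$, let $S_i$ be the cell containing the conditional law of $Z_i$ given $G$. Then $S_i$ is a function of $G$, and
\[
I(S_i;Z_i)\geq I(G;Z_i)-\eta.
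\]
Put $Q_i=(Y^{i-1},S_{i+1}^n)$. As in the Gelfand--Pinsker converse \cite{GP}, the following sum telescopes:
\begin{align}
&\sum_{i>n-k}\big[I(U;Y_i|Q_i)-I(U;S_i|Q_i)\big]\nonumber\\
&\quad=I(U;Y^n)-I(U;Y^{n-k}S_{n-k+1}^n)\nonumber\\
&\quad\geq I(U;Y^n)-I(U;VY^{n-k})\nonumber\\
&\quad=\sum_{i>n-k}I(X_i;Y_i|W_i)-I(U;V|Y^n).\label{eq:tele}
\end{align}
The inequality holds because $\rho\leq n-k$. The last line uses the fact that $X^n$ is a function of $(U,V)$.

The triple $(Q_i,U,S_i)$ is a function of $(U,V,Y^{i-1})$, so $Q_iUS_i\to X_i\to Y_iZ_i$. Given each value of $Q_i$, the pair $(U,S_i)$ is thus admissible in the definition of $\sB_1$, and
\[
\sB_1\geq I(U;Y_i|Q_i)-I(U;S_i|Q_i)+\alpha I(S_i;Z_i|Q_i).
\]
Also $I(S_i;Z_i|Q_i)\geq I(S_i;Z_i)-I(Q_i;Y_i)$, by the chain rule and degradedness. Take means, and use (\ref{eq:pinned}), (\ref{eq:tele}) and $I(U;V|Y^n)\leq\epsilon=o(k)$. This gives
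\begin{equation}
\sB_1\geq\sC-\alpha\eta-\alpha\langle I(Q_i;Y_i)\rangle-o(1).\label{eq:almost}
\end{equation}

\emph{Step 4: The variable $Q_i$ says little about $Y_i$.} Fix $i>n-k$, and fix the coordinates that occupy positions $1,\dots,\rho$ and $i+1,\dots,n$. Position $i$ then holds a uniformly chosen one of the other $\ell=i-\rho\geq n/4$ coordinates. The variable $\Gamma=(Y^\rho,S_{i+1}^n)$ does not depend on the order of those coordinates, and it is independent of their outputs given their inputs. So Lemma \ref{lem:threshold} applies to them, with
\[
\Delta\leq\sum_{j=\rho+1}^iI(Y^{j-1};Y_j)+H(S_{i+1}^n)\leq\tau+k\log K.
\]
By (\ref{eq:tau}) this is $o(\sqrt n)$, uniformly over the choices made. Since $Q_i$ consists of $\Gamma$ and the remaining $\ell-1$ outputs,
\[
\langle I(Q_i;Y_i)\rangle\leq\eta L/\sqrt\mu+o(1).
\]
Substitute this in (\ref{eq:almost}), and let $n\to\infty$ and then $\eta\to0$. We get $\sB_1\geq\sC$, contrary to $g_1>0$.
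\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:generic}]
Suppose that time division does not achieve $\sC$. By Claim \ref{cl:pairs} and Theorem \ref{thm:tight}, $g_n>0$ for all $n$. If a maximizer of $F$ had $I(W;Y|Z)=0$, then $p(w|y)=p(w|y,z)=p(w|z)$ for the given $z$ and all $y$. Then $W$ would be independent of $Y$, and $\sC\leq C_Y$. So we are in case (E).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:price}]
By (\ref{eq:order}), it suffices to prove the \textbf{inequalities} for $n=1$. Given $p(u,v,w,x)$, put
\begin{align*}
r_0&=\min\{I(W;Y),I(W;Z)\},\\
r_1&=I(U;Y|W)-I(U;V|W),\qquad r_2=I(V;Z|W).
\end{align*}
Then $r_0+r_1\leq C_Y\leq\sB_1$ and $r_0+r_2\leq C_Z\leq\sB_1/\alpha$. Conditioning on $W$ gives $r_1+\alpha r_2\leq\sB_1$. Add these three inequalities with weights $\alpha$, $1$ and $1$:
\[
(1+\alpha)(r_0+r_1+r_2)\leq(\alpha+1/\alpha+1)\sB_1.
\]
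Since $R_1+R_2\leq r_0+r_1+r_2$ and $R_2\leq\sB_1/\alpha$,
\[
R_1+\alpha R_2\leq\Big(1+\frac1{\alpha(1+\alpha)}+\frac{\alpha-1}\alpha\Big)\sB_1,
\]
which is the first inequality. For a degraded channel, $R_1+R_2\leq C_Y\leq\sB_1$, and the second follows in the same way.

For \textbf{sharpness} we use very noisy channels, on which mutual information is approximately a variance (see \cite{BoradeZheng}). Choose
\[
(\gamma_0,\gamma_1,\gamma_2)=\frac{(1,\alpha,1/\alpha)}{1+\alpha}
\quad\text{or}\quad\Big(\frac1\alpha,1-\frac1\alpha,0\Big),
\]
for the general and the degraded case respectively. In both cases
\begin{equation}
\gamma_0+\gamma_1=1,\quad\alpha(\gamma_0+\gamma_2)=1,\quad\gamma_1+\alpha\gamma_2\leq1,\label{eq:gamma}
\end{equation}
and the constant in the theorem is $1+\gamma_1$.

The input is $x=(j,s,t)\in\{1,\dots,k\}\times\{\pm1\}^2$. With $\mathbf e_j$ the $j$th unit vector of $\mathbb R^k$, let
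\[
f(x)=(\sqrt{\gamma_0}\,\mathbf e_j,\sqrt{\gamma_1}\,s\mathbf e_j),\quad
h(x)=(\sqrt{\gamma_0}\,\mathbf e_j,\sqrt{\gamma_2}\,t\mathbf e_j).
\]
For $y,z\in\{\pm1\}^{2k}$ and $0<\eta<1/2$, set
\begin{align*}
q(y|x)&=2^{-2k}\big(1+\eta\,y\cdot f(x)\big),\\
q(z|x)&=2^{-2k}\big(1+\eta\,z\cdot h(x)\big).
\end{align*}
These matrices are positive. If $\gamma_2=0$ the channel is degraded: replace the last $k$ signs of $Y$ by independent fair signs.

We let $\eta\to0$ with $n$, $k$ and $\alpha$ fixed. For any $A\to X^n\to Y^n$, the density of $Y^n$ given $A$, relative to the uniform law, is
\[
1+\eta\sum_iy_i\cdot\E[f(X_i)|A]+O(\eta^2).
\]
Writing $\Var\Xi=\E|\Xi-\E\Xi|^2$ for a random vector $\Xi$, we get
\begin{equation}
I(A;Y^n)=\frac{\eta^2}2\sum_i\Var\E[f(X_i)|A]+O(\eta^3),\label{eq:local}
\end{equation}
uniformly in $p(a,x^n)$. The same holds for $Z^n$ and $h$.

Take $(W,U,V)=(j,s,t)$ uniformly distributed. Then $I(U;V|W)=0$, and $(r_1,r_0+r_2)$ lies in Marton's inner bound. By (\ref{eq:local}) with one letter,
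\begin{align}
\sM&\geq\frac{\eta^2}2\Big[\gamma_1+\alpha\gamma_0\Big(1-\frac1k\Big)+\alpha\gamma_2\Big]-O(\eta^3)\nonumber\\
&\geq\frac{\eta^2}2\Big[1+\gamma_1-\frac1k\Big]-O(\eta^3).\label{eq:Mlow}
\end{align}

Now take a maximizer of (\ref{eq:Bn}). Its value is non-negative, so $I(U;V)=O(\eta^2)$. By Pinsker's inequality, $p(u,v)$ is within $O(\eta)$ of $p(u)p(v)$ in total variation. Fix $i$, write $X_i=(J,S,T)$, and let
\[
\mathbf c=\E\mathbf e_J,\quad\mathbf a=\E[\mathbf e_J|U]-\mathbf c,\quad\mathbf b=\E[\mathbf e_J|V]-\mathbf c.
\]
The vectors $\mathbf a$ and $\mathbf b$ are bounded and centered, so $\E[\mathbf a\cdot\mathbf b]=O(\eta)$. Expanding $\E|\mathbf e_J-\mathbf c-\mathbf a-\mathbf b|^2\geq0$ gives
\begin{equation}
\E|\mathbf a|^2+\E|\mathbf b|^2+|\mathbf c|^2\leq1+O(\eta).\label{eq:bessel}
\end{equation}
Each coordinate of $\E[S\mathbf e_J|U]$ is at most the same coordinate of $\E[\mathbf e_J|U]$ in absolute value. Hence $\Var\E[S\mathbf e_J|U]\leq\E|\mathbf a|^2+|\mathbf c|^2$, and similarly for $T$ and $V$. Therefore
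\begin{align*}
&\Var\E[f(X_i)|U]+\alpha\Var\E[h(X_i)|V]\\
&\quad\leq(\gamma_0+\gamma_1)\E|\mathbf a|^2+\alpha(\gamma_0+\gamma_2)\E|\mathbf b|^2\\
&\qquad+(\gamma_1+\alpha\gamma_2)|\mathbf c|^2,
\end{align*}
which is at most $1+O(\eta)$ by (\ref{eq:gamma}) and (\ref{eq:bessel}). So $\sB_n\leq\eta^2/2+O(\eta^3)$. Compare this with (\ref{eq:Mlow}), and let $\eta\to0$ and then $k\to\infty$.
\end{IEEEproof}

\appendices
\section{}\label{app:kappa}
This appendix proves Lemma \ref{lem:kappa}. Let $\Sigma$ be the set of all pairs $(m(W,X),d(W,X))$. Such a pair is determined by $p(x)$, $H(Y|W)$ and $H(Z|W)$, so by the support lemma \cite[App.~C]{ElGamalKim} we may take $|\mathcal W|=|\mathcal X|+1$. The parameters $(p(w),p(x|w))$ then range over a compact polytope. All output probabilities are bounded away from zero, so $m$ and $d$ are real analytic on a neighborhood of this polytope. In particular $\Sigma$ is compact.

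Let $\delta_0$ be the largest margin. If $\delta_0=0$, taking $W=X$ shows that $C_Y=C_Z$. Then $\sC\leq C_Y+(\alpha-1)C_Z=\alpha C_Z$, and $g_1=0$. So $\delta_0>0$. On $[0,\delta_0]$ the function $\varphi$ is non-decreasing, and the minimum defining it is attained.

We use the following facts about finitely subanalytic sets \cite{vdD}. They include the semialgebraic sets and the images of compact polytopes under analytic maps. They are closed under products, Boolean operations and projections. As $\delta\downarrow0$, a function of $\delta$ with such a graph is either eventually zero or asymptotic to $a\delta^\kappa$, with $a\neq0$ and $\kappa$ rational.

The graph of $\varphi$ is obtained from $\Sigma$ by these operations. The first alternative is (E). In the second, $a>0$, and (\ref{eq:loj}) follows from the monotonicity of $\varphi$ on the bounded interval $[0,\delta_0]$.

It remains to show that $\kappa\geq1$. Use a distribution of margin $\delta_0$ with probability $t$ and a maximizer of $F$ otherwise, and include the indicator $Q$ of this choice in $W$. Then $F\geq(1-t)\sC$ and $I(W;Y|Z)\geq I(W;Y|ZQ)\geq t\delta_0$. Hence $\varphi(t\delta_0)\leq t\sC$.

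\section{}\label{app:threshold}
This appendix proves Lemma \ref{lem:threshold}. The averaging over erasure patterns is the device behind the area theorem for EXIT functions \cite{AKtB}.

Let $s=\eta/\sqrt\ell$. Let $\mathcal E$ contain each index independently with probability $s$. Form $\widetilde Y^\ell$ from $Y^\ell$ by replacing the symbols in $\mathcal E$ with independent uniform symbols. For each fixed value of $\mathcal E$,
\[
\sum_{j\in\mathcal E}I(\Gamma Y_{\mathcal E^c};Y_j)\leq\sum_{j\in\mathcal E}H(Y_j)-H(Y_{\mathcal E}|\Gamma Y_{\mathcal E^c})\leq\Delta,
\]
because $H(Y_{\mathcal E^c}|\Gamma)\leq\sum_{j\notin\mathcal E}H(Y_j)$. The event $j\in\mathcal E$ is independent of $\mathcal E\setminus\{j\}$. Averaging over $\mathcal E$ and applying data processing, we get
\begin{equation}
s\sum_jI(\Gamma\widetilde Y_{\sim j};Y_j)\leq\Delta.\label{eq:area}
\end{equation}

The sequence $\widetilde Y^\ell$ is the output of the memoryless channel $\tilde q=(1-s)q+s/|\mathcal Y|$. Bounding divergence by $\chi^2$ gives $D(\tilde q(\cdot|x)\|q(\cdot|x))\leq s^2/\mu$. By Pinsker's inequality, the laws of $(\Gamma,\widetilde Y_{\sim j},Y_j)$ and $(\Gamma,Y_{\sim j},Y_j)$ are within $s\sqrt{\ell/\mu}=\eta/\sqrt\mu$ in total variation.

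The function $-\log p(y_j|\gamma,y_{\sim j})$ takes values in $[0,L]$. Its mean under the second law is $H(Y_j|\Gamma Y_{\sim j})$, and its mean under the first is at least $H(Y_j|\Gamma\widetilde Y_{\sim j})$. Therefore
\[
I(\Gamma Y_{\sim j};Y_j)\leq I(\Gamma\widetilde Y_{\sim j};Y_j)+\eta L/\sqrt\mu.
\]
The lemma follows from this and (\ref{eq:area}).

\section{}\label{app:examples}
This appendix proves Claim \ref{cl:examples}. The divergence of a random sign with mean $t$ from a fair sign is
\[
\psi(t)=\sum_{l\geq1}\frac{t^{2l}}{2l(2l-1)}.
\]
Put $c=\psi(1/2)$.

\subsection{A channel with $\kappa=1$}
The input is $x=(j,s)\in\{1,2\}\times\{\pm1\}$. The stronger receiver sees $Y=(Z,A_1,A_2)\in\{\pm1\}^3$, with
\[
q(z,a_1,a_2|j,s)=\frac18\Big(1+\frac{(-1)^jz}2\Big)\Big(1+\frac{sa_j}2\Big),
\]
and the weaker one sees $Z$. Here $C_Y\leq2c$ and $C_Z\leq c$, so
\begin{align*}
F(W,X)&=I(X;Y)-m(W,X)+(\alpha-1)I(W;Z)\\
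&\leq(1+\alpha)c-m(W,X).
\end{align*}
A uniform input with $W=j$ gives $F=(1+\alpha)c$. Hence $\sC=(1+\alpha)c$ and $d\geq m$, and time division does not achieve $\sC$.

Up to an additive constant, $\log q(y|x)$ is linear in $(z,a_1,a_2)$. Its four coefficient vectors are a common multiple of $(-1,\pm1,0)$ and $(1,0,\pm1)$. They are affinely independent, so the matrix separates pairs, and $g_1>0$ by Claim \ref{cl:pairs}. Since $\varphi(\delta)\geq\delta$, Lemma \ref{lem:kappa} gives case (P) with $\kappa=1$.

\subsection{A channel with $\kappa=2$}
Consider first a cascade $X'\to Y'\to Z'$ of binary symmetric channels on $\{\pm1\}$, with $\E[Y'|X']=X'/2$ and $\E[Z'|Y']=Y'/\sqrt\alpha$. With $T=\E[X'|W]$,
\[
F(W,X')=c-\E\,\omega(T)-\alpha\psi\big(\E T/(2\sqrt\alpha)\big),
\]
where $\omega(t)=\psi(t/2)-\alpha\psi(t/(2\sqrt\alpha))$. In the series for $\omega$ the quadratic term cancels and the remaining coefficients are positive. So $\omega(t)$ lies between two positive multiples of $t^4$ on $[-1,1]$. The maximum of $F$ for the cascade is therefore $c$, and for some constant $K$,
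\[
m(W,X')\leq I(W;Y')\leq\E T^2\leq K\sqrt{d(W,X')}.
\]

Now use the four-input channel and the cascade in parallel, as letters $1$ and $2$. By (\ref{eq:F}) with $V=W$, and by taking independent components, the maxima of $F$ add. The deficit on the product channel is then $d=d_1+d_2+\alpha e_2$. By (\ref{eq:margin}), the margin is at most
\[
d_1+K\sqrt{d_2}+e_2\leq d+K\sqrt d.
\]
In the other direction, take independent components, with a maximizer of $F$ on the first and $T=\pm t$ equiprobable on the second. The deficit is $\omega(t)=O(t^4)$ and the margin is at least $(1-1/\alpha)t^2/8$. Thus $\varphi(\delta)=\Theta(\delta^2)$.

Finally, suppose that $g_1=0$ for the product channel. A maximizer then has $I(U;V|YY')=0$, and $d=0$ with $W=V$. Relation (\ref{eq:rect}) for the product forces proportionality in each factor, and both factors separate pairs. As in the proof of Claim \ref{cl:pairs}, $U$ and $V$ are independent, and the first input $X$ is a function of only one of them. So $F(V,X)\leq\max\{2c,\alpha c\}<(1+\alpha)c$. This says that $d_1>0$, a contradiction.

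\begin{thebibliography}{99}
\bibitem{ElGamalKim} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{Marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 3, 1979.
\bibitem{Costa} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, no. 3, 1983.
\bibitem{WSS} H. Weingarten, Y. Steinberg and S. Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 9, 2006.
\bibitem{JogNair} V. Jog and C. Nair, ``An information inequality for the BSSC broadcast channel,'' in \emph{Proc. Inf. Theory and Applications Workshop}, 2010.
\bibitem{GEA} A. A. Gohari, A. El Gamal and V. Anantharam, ``On Marton's inner bound for the general broadcast channel,'' arXiv:1006.5166, 2010.
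\bibitem{GEAjournal} A. Gohari, A. El Gamal and V. Anantharam, ``On Marton's inner bound for the general broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 7, 2014.
\bibitem{HLL} M. Huang, Y. Liu and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.
\bibitem{CohenZamir} A. S. Cohen and R. Zamir, ``Entropy amplification property and the loss for writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 4, 2008.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 5, 2010.
\bibitem{Evaluation} A. A. Gohari and V. Anantharam, ``Evaluation of Marton's inner bound for the general broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 2, 2012; arXiv:0904.4541.
\bibitem{Hayashi} M. Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 4, 2006.
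\bibitem{GP} S. I. Gelfand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, no. 1, 1980.
\bibitem{BoradeZheng} S. Borade and L. Zheng, ``Euclidean information theory,'' in \emph{Proc. Int. Zurich Seminar on Communications}, 2008.
\bibitem{vdD} L. van den Dries, ``A generalization of the Tarski--Seidenberg theorem, and some nondefinability results,'' \emph{Bull. Amer. Math. Soc.}, vol. 15, no. 2, 1986.
\bibitem{AKtB} A. Ashikhmin, G. Kramer and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 11, 2004.
\end{thebibliography}

\end{document}
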